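# The cost of extending a monotone Lipschitz gradient beyond the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection and contraction methods evaluate the operator of a variational inequality outside the feasible set $C$. We ask whether a monotone $L$-Lipschitz gradient on $C$ always extends to the Hilbert space $H$ as a monotone Lipschitz gradient, with any constant. If $\dim H\ge2$, the answer is negative for every closed convex $C\ne H$ with nonempty interior. If $C$ is also bounded, a monotone gradient extension with modulus of continuity $O(s\log(1/s))$ always exists, and this order is sharp. The optimal leading coefficient is then $L/4$ for a ball and $L/2$ when the boundary contains a segment. For strongly monotone gradients with condition number $\kappa$, the optimal Lipschitz constant of a monotone gradient extension is $L(\frac14\log\kappa+O(1))$, whether or not $C$ is bounded. We also determine the exact two-point inequality for monotone Lipschitz gradients on convex sets with interior. Its extremal is a catenary.

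**Keywords** Variational inequality · Monotone operator · Convex extension · Armijo rule · Projection and contraction method

**Mathematics Subject Classification** 47H05 · 47J20 · 26B25 · 54C20 · 90C25

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. The variational inequality associated with an operator $A$ asks for $x^*\in C$ such that

$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1}$$

Gibali, Thong and Tuan [8] solve (1) by Mann and viscosity versions of the projection and contraction method of He [9]. Each iteration of their algorithms begins with

$$y_n=P_C(x_n-\tau_nAx_n),\qquad \tau_n\|Ax_n-Ay_n\|\le\mu\|x_n-y_n\|,\tag{2}$$

where $\lambda>0$, $l,\mu\in(0,1)$, and $\tau_n$ is the largest member of $\{\lambda,\lambda l,\lambda l^2,\dots\}$ that passes the test.

The point $x_n$ need not belong to $C$. Accordingly, [8] assumes that $A$ is monotone and Lipschitz on all of $H$, although (1) involves only its values on $C$. Both test operators in [8] are gradients of convex functions. The first, $Ax=\max(0,x)$, is introduced on the unit ball of $L^2([0,1])$ only, and its formula happens to define a monotone Lipschitz gradient on the whole space. This suggests a question.

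*Does every monotone Lipschitz gradient on $C$ extend to a monotone Lipschitz gradient on $H$, if the Lipschitz constant may grow? If not, how much regularity is lost?*

Suppose that $C$ has nonempty interior. If we give up the gradient structure, nothing else is lost. The Baillon–Haddad theorem holds on open convex sets (Pérez-Aros and Vilches [11]), so the Kirszbraun–Valentine theorem [10,15] gives a monotone extension with the same constant. For non-gradient data on finite sets even this fails (Ryu et al. [12]).

To retain the structure, write $A=\nabla g$ and

$$D(y,x):=g(y)-g(x)-\langle Ax,y-x\rangle .$$

By results of Taylor, Hendrickx and Glineur [14] and of Azagra, Le Gruyer and Mudarra [1,2], an $M$-Lipschitz monotone gradient extension exists exactly when

$$\|Ay-Ax\|^2\le2M\,D(y,x)\quad\forall x,y\in C.\tag{3}$$

Convex $C^1$ extension from compact sets is treated in [3]. An obstruction to Lipschitz extension of quasiconvex functions is given by De Bernardi and Veselý [5].

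The closest work is due to Drori [7]. Answering a question from [6], he constructed an $L$-Lipschitz monotone gradient on a half-plane that violates (3) with $M=L$, by a few percent. He also proved that

$$D(y,x)\ge\frac{\langle Ay-Ax,y-x\rangle^2}{2L\|y-x\|^2}\tag{4}$$

on every open convex set. He computed stronger bounds numerically, noted that no analytic form was known for them, and conjectured that they can be realized on an open set under strict feasibility. To our knowledge, it was not known whether (3) always holds with some finite $M$.

We prove the following, for $\dim H\ge2$ and closed convex sets $C\neq H$ with nonempty interior.

- We find the optimal form of (4). Nondegenerate two-point data that satisfy it strictly are realized on a neighbourhood of the segment (Theorem 3.1).
- Every such $C$ carries a monotone Lipschitz gradient for which (3) fails for all $M$. For bounded $C$, the best modulus of a monotone gradient extension has order $s\log(1/s)$. We find its leading coefficient when the convexity and flatness orders of $C$ agree (Theorems 3.2 and 3.3).
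- For $L/\kappa$-strongly monotone gradients, (3) immediately gives $M=\kappa L$. We show that the optimal value is $L(\frac14\log\kappa+O(1))$ (Theorem 3.4).

Section 2 collects known tools, and Sect. 3 contains the theorems and their proofs. Section 4 gives examples and a consequence for the rule (2). We conclude in Sect. 5.

## 2 Preliminaries

A *body* is a closed convex set with nonempty interior. It may be unbounded.

**Definition 2.1** Let $C$ be a body and $L>0$.

1. $\mathcal G_L(C)$ is the class of monotone $L$-Lipschitz maps $A:C\to H$ such that $A=\nabla g$ on $\operatorname{int}C$ for some continuous $g:C\to\mathbb R$.
2. A *gradient extension* of $A$ is a map $B=\nabla F$ with $B=A$ on $C$, where $F:H\to\mathbb R$ is convex and Fréchet differentiable. We normalize $F$ so that $F=g$ on $C$.
3. For such $B$ we put
$$\omega_B(s):=\sup_{\|u-v\|\le s}\|Bu-Bv\|,\qquad \Lambda(B):=\limsup_{s\downarrow0}\frac{\omega_B(s)}{s\log(1/s)} .$$

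Thus $\Lambda(B)=0$ when $B$ is Lipschitz. For $A\in\mathcal G_L(C)$ we have $0\le D(y,x)\le\frac L2\|y-x\|^2$. Dividing $A$ by $L$, we take $L=1$ in all proofs.

The first lemma is known; see [7,11] for (i) and (iii).

**Lemma 2.1** *Let $A\in\mathcal G_1(C)$, $x,y\in C$ and $w\in H$.*

(i) *If $y-w\in C$, then $\langle Ay-Ax,w\rangle\le D(y,x)+\frac12\|w\|^2$.*

(ii) *If $B$ is a gradient extension of $A$, then $\langle Ay-Ax,w\rangle\le D(y,x)+\int_0^{\|w\|}\omega_B(s)\,ds$.*

(iii) *The map $2A-I$ is nonexpansive on $C$.*

*Proof* Part (i) follows from

$$g(x)+\langle Ax,y-w-x\rangle\le g(y-w)\le g(y)-\langle Ay,w\rangle+\tfrac12\|w\|^2 .$$

The same argument applied to $F$ gives (ii).

For $x,y$ close to an interior point, use (i) with $w=Ay-Ax$, exchange $x$ and $y$, and add. This gives $\|w\|^2\le\langle w,y-x\rangle$, that is, $\|2w-(y-x)\|\le\|y-x\|$. So $2A-I$ is locally nonexpansive on the convex set $\operatorname{int}C$, and (iii) follows. □

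Extending $2A-I$ to a nonexpansive map $N$ of $H$ gives the monotone $1$-Lipschitz extension $(N+I)/2$ mentioned in the introduction.

Let $y=x+\ell e$ with $\|e\|=1$, and put $\gamma(r):=A(x+re)$. By (iii), for almost every $r\in[0,\ell]$,

$$\|2\gamma'(r)-e\|\le1,\quad\text{or equivalently}\quad\|\gamma'(r)\|^2\le\langle\gamma'(r),e\rangle .\tag{5}$$

Integration by parts gives

$$D(y,x)=\int_0^\ell(\ell-r)\langle\gamma'(r),e\rangle\,dr .\tag{6}$$

**Lemma 2.2** [1,2,14] *An operator $A\in\mathcal G_L(C)$ has an $M$-Lipschitz gradient extension if and only if (3) holds.*

The next device is taken from [1].

**Lemma 2.3** *Let $\{Q_i\}$ be a nonempty family of functions, each the sum of a continuous affine function and $\frac{M_i}2\|\cdot\|^2$, with $0<M_i\le M$. Suppose that they have a common continuous affine minorant. Then the convex envelope $F$ of $\inf_iQ_i$ has an $M$-Lipschitz gradient.*

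*Proof* The inequality $Q(v+h)+Q(v-h)\le2Q(v)+M\|h\|^2$ passes from the $Q_i$ to their infimum. It then passes to $F$, by translating all points of a convex combination by $\pm h$. The convex function $F$ is finite and bounded above on bounded sets, hence continuous. Therefore $\frac M2\|\cdot\|^2-F$ is convex, and [4, Theorem 18.15] applies. □

**Lemma 2.4** [13] *If $S\subset H$ is nonempty and closed, the points that have a nearest point in $S$ are dense in $H$.*

## 3 Main results

We use the following conditions, in which $p\in[2,\infty]$ and $1/\infty=0$.

**Condition 3.1** $\dim H\ge2$, and $C$ is a body different from $H$.

**Condition 3.2** (convexity of order $p$) The set $C$ is bounded. If $p<\infty$, there is also $c_0>0$ such that, for all $x,y\in C$, the closed ball with centre $(x+y)/2$ and radius $c_0\|x-y\|^p$ lies in $C$.

**Condition 3.3** (flatness of order $p$) There are $x_0\in C$, orthonormal vectors $e,\nu$ and constants $c_1,\delta>0$ such that $\langle x-x_0,\nu\rangle\ge0$ on $C$ and

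$$x_0+re+t\nu\in C\quad\text{whenever } 0\le r\le\delta\text{ and }\begin{cases}c_1r^p\le t\le\delta,&p<\infty,\\ t=0,&p=\infty.\end{cases}$$

**Remark 3.1** Condition 3.1 implies Condition 3.3 with $p=2$. Indeed, Lemma 2.4 with $S=H\setminus\operatorname{int}C$ gives a closed ball in $C$ that touches $\partial C$ at some point $x_0$. Write its centre as $x_0+\delta\nu$, where $\delta$ is its radius. A hyperplane supporting $C$ at $x_0$ also supports the ball, so it is orthogonal to $\nu$. Take any unit vector $e\perp\nu$ and $c_1=1/\delta$.

If $\partial C$ contains a segment, separating that segment from $\operatorname{int}C$ gives Condition 3.3 with $p=\infty$.

### 3.1 The exact two-point inequality

We begin with the construction behind our lower bounds. Let $\Pi:=\{(r,t)\in\mathbb R^2:t\ge0\}$.

**Lemma 3.1** *Let $q:\mathbb R\to[0,\infty)$ be bounded, continuous and nondecreasing, and put $n(r):=(q(r),1)$. Then*

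$$A\big((r,0)+t\,n(r)\big):=\int_0^r\frac{q(\rho)}{1+q(\rho)^2}\,n(\rho)\,d\rho+t\,n(r),\qquad t\ge0,\tag{7}$$

*defines an element of $\mathcal G_1(\Pi)$.*

*Proof* The map $z(r,t):=(r+tq(r),t)$ is a bijection of $\Pi$, so $A$ is well defined.

Suppose first that $q$ is smooth. Let $P$ be the orthogonal projection onto $\mathbb Rn(r)$ and let $e_1=(1,0)$. Then $Pe_1=qn/(1+q^2)$, and

$$\partial_tz=n,\qquad\partial_t(A\circ z)=n,\qquad\partial_rz=(1+tq')e_1,\qquad\partial_r(A\circ z)=Pe_1+tq'e_1 .$$

Hence the Jacobian of $A$ is

$$A'=\frac{P+tq'I}{1+tq'} .$$

It is symmetric with spectrum in $[0,1]$, which proves the assertion.

In general, mollify $q$. The mollifications are nondecreasing and converge uniformly to $q$. By (7) and their common Lipschitz bound, the corresponding operators converge locally uniformly to $A$. The class $\mathcal G_1(\Pi)$ is closed under such limits. □

Given $x_0\in H$ and orthonormal $e,\nu$, we identify $\Pi$ with $\{x_0+re+t\nu:t\ge0\}$. Composing with the projection onto this plane turns (7) into a monotone $1$-Lipschitz gradient on the half-space $\{x:\langle x-x_0,\nu\rangle\ge0\}$. We again denote it by $A$.

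Define

$$\Psi(\theta):=\coth\theta-\frac{\theta}{\sinh^2\theta},\qquad\Psi(0):=0,\quad\Psi(\infty):=1 .$$

**Theorem 3.1** *Let $e,\nu$ be orthonormal and $y=x+\ell e$ with $\ell>0$.*

(i) *Let $C$ be a body containing $x$ and $y$, and let $A\in\mathcal G_L(C)$ satisfy $Ay-Ax=ae+b\nu$ with $b\ge0$. Then $b^2\le a(L\ell-a)$ and*

$$\Big|D(y,x)-\frac{a\ell}2\Big|\le\frac{a(L\ell-a)}{2L}\,\Psi(\theta),\qquad\text{where}\quad\frac{\sinh\theta}{\theta}=\frac{\sqrt{a(L\ell-a)}}{b}.\tag{8}$$

*Here $\theta\in[0,\infty]$, and $\theta=\infty$ if $b=0$.*

(ii) *Let $b>0$ and $b^2<a(L\ell-a)$. Each of the two extreme values of $D(y,x)$ allowed by (8) is attained by an operator as in (i), on a half-space with $x,y$ on its boundary. Each value strictly between them is attained on a body with $x,y$ in its interior.*

*Proof* Put $u:=2\gamma'-e$, $u_1:=\langle u,e\rangle$ and $u_2:=\langle u,\nu\rangle$. By (5) and (6), $\|u\|\le1$ and

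$$\int_0^\ell u_1\,dr=2a-\ell,\qquad\int_0^\ell u_2\,dr=2b,\qquad D(y,x)-\frac{a\ell}2=-\frac12J(u),\tag{9}$$

where $J(u):=\int_0^\ell(r-\ell/2)u_1\,dr$. In particular $(2a-\ell)^2+4b^2\le\ell^2$, which is $b^2\le a(\ell-a)$.

**Claim 1.** We have $|J(u)|\le a(\ell-a)\Psi(\theta)$.

Replacing $u(r)$ by $u(\ell-r)$ changes the sign of $J$, so an upper bound suffices. If $b^2=a(\ell-a)$, then $u$ is constant and $J(u)=0$. If $b=0$, put $r_*=\ell-a$ and integrate $(r-r_*)u_1\le|r-r_*|$. This gives $J(u)\le a(\ell-a)$.

In the remaining case $0<\theta<\infty$. Put $c:=b/\theta$, and define $\phi_0$ by $\tanh\phi_0=(2a-\ell)/\ell$. Since $c\sinh\theta=\sqrt{a(\ell-a)}$, we have

$$\ell=2c\cosh\phi_0\sinh\theta,\qquad2a-\ell=2c\sinh\phi_0\sinh\theta .$$

Let $r_*:=-c\sinh(\phi_0-\theta)$, and define $\phi(r)$ by $c\sinh\phi(r)=r-r_*$. Then $\phi$ maps $[0,\ell]$ increasingly onto $[\phi_0-\theta,\phi_0+\theta]$. Set

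$$u^*:=(\tanh\phi)\,e+\frac{\nu}{\cosh\phi} .$$

Using $dr=c\cosh\phi\,d\phi$, we see that $u^*$ satisfies the first two identities in (9). Also, $u^*$ is the unit vector in the direction $(r-r_*)e+c\nu$. Hence

$$(r-r_*)u_1+cu_2\le(r-r_*)u_1^*+cu_2^* ,$$

and integration gives $J(u)\le J(u^*)$. Finally,

$$J(u^*)=c^2\int_{\phi_0-\theta}^{\phi_0+\theta}(\sinh\phi-\sinh\phi_0\cosh\theta)\sinh\phi\,d\phi=c^2(\sinh\theta\cosh\theta-\theta)=a(\ell-a)\Psi(\theta).$$

This proves (i).

**Claim 2.** The extreme values are attained.

Apply Lemma 3.1 with $x_0=x$ and $q=\exp\phi$ on $[0,\ell]$, extended by constants. By (7),

$$2\gamma'-e=\frac{q^2-1}{q^2+1}\,e+\frac{2q}{q^2+1}\,\nu=u^* .$$

This gives the smaller extreme value. The reflected operator $z\mapsto-A(x+y-z)$ has the same increment and the opposite value of $J$, so it gives the larger one.

**Claim 3.** The intermediate values are attained.

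Let $\bar u$ be the mean of $u^*$ over $[0,\ell]$, so that $\|\bar u\|<1$. For $0\le\sigma<1$ put $u:=\sigma u^*+(1-\sigma)\bar u$. This function is smooth on $\mathbb R$ and has mean $\bar u$ over $[0,\ell]$. Moreover $\|u\|<1$ and $J(u)=\sigma J(u^*)$.

Choose $U_1,U_2$ with $U_1''=u_1$ and $U_2'=u_2$. For $\zeta\perp e$ set

$$k(x+re+\zeta):=U_1(r)+U_2(r)\langle\zeta,\nu\rangle-\tfrac12u_1(r)\|\zeta\|^2 .$$

At $x+re$, the Hessian of $k$ maps $e$ to $u(r)$ and has norm $\|u(r)\|<1$. Its norm therefore stays below $1$ on a closed convex neighbourhood $C$ of $[x,y]$. Thus $A:=(\nabla k+I)/2$ belongs to $\mathcal G_1(C)$ and satisfies $2\gamma'-e=u$. Reflection gives the values of the other sign. □

**Remark 3.2** The curve $r\mapsto(2A-I)(x+re)$ can be viewed as a chain of length at most $\ell$ with fixed ends. Up to an affine change, $D(y,x)$ is its potential energy. The extremal $u^*$ is the tangent of the classical catenary. Replacing $\Psi(\theta)$ by its upper bound $1$ in (8) recovers (4).

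### 3.2 Optimal gradient extensions

We first derive from (5) a substitute for (3).

**Lemma 3.2** *Let $A\in\mathcal G_1(C)$, let $x,y\in C$ with $\|y-x\|\le\ell$, and let $0<\varepsilon\le\ell$. Then*

$$\|Ay-Ax\|^2\le\Big(1+\log\frac\ell\varepsilon\Big)\big(D(y,x)+\varepsilon^2\big).\tag{10}$$

*Proof* Let $j(\sigma)$ be the value of $\|\gamma'\|$ at distance $\sigma$ from $y$, with $j(\sigma)=0$ for $\sigma>\|y-x\|$. By (5) and (6), $j\le1$ and $\int_0^\ell\sigma j(\sigma)^2d\sigma\le D(y,x)$. The Cauchy–Schwarz inequality gives

$$\|Ay-Ax\|\le\varepsilon+\int_\varepsilon^\ell j\,d\sigma\le\varepsilon+\sqrt{D(y,x)\log(\ell/\varepsilon)} .$$

A second application of that inequality gives (10). □

**Theorem 3.2** *Assume Conditions 3.1 and 3.2, and put $\vartheta:=1-1/p$. There is $\beta>0$, depending only on $C$ and $p$, such that every $A\in\mathcal G_L(C)$ has a gradient extension $B$ with*

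$$\omega_B(s)\le Ls\big(M(s)+2\sqrt{2M(s)}\big),\qquad M(s):=\frac\vartheta2\log\frac1s+\beta,\qquad0<s\le1 .\tag{11}$$

*In particular, $\Lambda(B)\le\frac L2(1-1/p)$.*

*Proof* **Claim 1.** For a suitable $\beta$, all $x,y\in C$, all $w\in H$ and all $\varepsilon\in(0,1]$,

$$\langle Ay-Ax,w\rangle\le D(y,x)+\tfrac12M(\varepsilon)\|w\|^2+\varepsilon^2 .\tag{12}$$

We may assume $s:=\|w\|>0$. Let $c_2:=\max\{1,c_0^{-1/p}\}$ if $p<\infty$, and $c_2:=\max\{1,\operatorname{diam}C\}$ if $p=\infty$. Put $\ell:=c_2\max\{s^{1/p},s\}$. Then

$$\ell\ge s,\qquad\log(\ell/s)=\vartheta\log^+(1/s)+\log c_2 .$$

For $z\in C$ with $\|y-z\|\le\ell$, apply (10) with the parameter $s$. Young's inequality then gives

$$\langle Ay-Az,w\rangle\le D(y,z)+\tfrac14\big(5+\log(\ell/s)\big)s^2 .\tag{13}$$

If $\|y-x\|\le\ell$, take $z=x$.

Otherwise $p<\infty$, and we take $z\in[x,y]$ at distance $\ell/2$ from $y$. This point is the midpoint of a chord of length $\ell$, and $c_0\ell^p\ge s$. Hence $z-w\in C$, and Lemma 2.1(i) gives

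$$\langle Az-Ax,w\rangle\le D(z,x)+\tfrac12s^2 .$$

By monotonicity,

$$D(y,x)=D(y,z)+D(z,x)+\langle Az-Ax,y-z\rangle\ge D(y,z)+D(z,x).$$

Put $\beta:=(7+\log c_2)/2$. In both cases (13) now yields

$$\langle Ay-Ax,w\rangle\le D(y,x)+\tfrac12\Big(\frac\vartheta2\log^+\frac1s+\beta\Big)s^2 .$$

This implies (12) when $s\ge\varepsilon$. When $s<\varepsilon$, it implies (12) because $s^2\log(\varepsilon/s)\le\varepsilon^2$.

**Claim 2.** There is a continuous convex $F$ on $H$ with $F=g$ on $C$ and $Ax\in\partial F(x)$ for $x\in C$.

For $y\in C$ and $\varepsilon\in(0,1]$ define

$$Q_{y,\varepsilon}(v):=g(y)+\langle Ay,v-y\rangle+\tfrac12M(\varepsilon)\|v-y\|^2+\varepsilon^2 .$$

Inequality (12) with $w=y-v$ says that $Q_{y,\varepsilon}(v)\ge g(x)+\langle Ax,v-x\rangle$ for every $x\in C$.

Let $F$ be the convex envelope of $\inf_{y,\varepsilon}Q_{y,\varepsilon}$. It lies above all these affine functions and is bounded above on bounded sets. For $x\in C$ we also have $F(x)\le\inf_\varepsilon Q_{x,\varepsilon}(x)=g(x)$. The claim follows.

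**Claim 3.** The function $F$ is differentiable, and $B:=\nabla F$ satisfies (11).

For $s\in(0,1]$, define $F_s$ in the same way as $F$, using only $\varepsilon\in[s,1]$. By Lemma 2.3, $\nabla F_s$ is $M(s)$-Lipschitz. For $\varepsilon<s$ we have $Q_{y,s}\le Q_{y,\varepsilon}+s^2$, and therefore

$$F\le F_s\le F+s^2 .$$

If $\xi\in\partial F(v)$ and $h\in H$, then

$$F_s(v)-s^2+\langle\xi,h\rangle\le F_s(v+h)\le F_s(v)+\langle\nabla F_s(v),h\rangle+\tfrac12M(s)\|h\|^2 .$$

Optimizing over $h$ gives

$$\|\xi-\nabla F_s(v)\|\le s\sqrt{2M(s)} .$$

Letting $s\downarrow0$ shows that $\partial F$ is single-valued. The triangle inequality gives (11) for this map. In particular it is continuous, so $F$ is Fréchet differentiable. □

The lower bounds use the following pair of points.

**Lemma 3.3** *Let $A$ be given by (7), with $q\le1$. Let $h,\ell>0$ and $K\ge1$, and suppose that*

$$q(r)=\frac h{\rho-r}\quad\text{on }[r_-,r_+]:=[\rho-\ell,\ \rho-\ell\exp(-K)].$$

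*For $0\le\eta\le h/K$, put $x:=(r_-,0)+\eta\,n(r_-)$ and $y:=(r_+,0)+\eta\,n(r_+)$. Then, with $\nu=(0,1)$,*

$$\langle Ay-Ax,\nu\rangle\ge h(K-1),\qquad D(y,x)\le h^2(K+2).\tag{14}$$

*Proof* Put $\sigma_0:=\ell\exp(-K)$. Since $q\le1$, we have $\sigma_0\ge h$. By (7),

$$\langle Ay-Ax,\nu\rangle=\int_{\sigma_0}^\ell\frac{h\sigma}{\sigma^2+h^2}\,d\sigma\ge\frac h2\log\frac{\ell^2}{2\sigma_0^2}\ge h(K-1).$$

Let $\bar x=(r_-,0)$, $\bar y=(r_+,0)$ and $n_\pm=n(r_\pm)$. By (6) and (7),

$$\|A\bar y-A\bar x\|\le\int_{\sigma_0}^\ell\frac h\sigma\,d\sigma=hK,\qquad D(\bar y,\bar x)\le\int_{\sigma_0}^\ell\sigma\,\frac{h^2}{\sigma^2}\,d\sigma=h^2K .$$

On each ray in (7), the potential is the quadratic $g(r,0)+t\langle A(r,0),n\rangle+\frac12t^2\|n\|^2$. Substituting gives

$$D(y,x)=D(\bar y,\bar x)+\eta\langle A\bar y-A\bar x,n_+\rangle-\eta\langle n_-,\bar y-\bar x\rangle+\tfrac12\eta^2\|n_+-n_-\|^2 .$$

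The third term is nonpositive, $\|n_+\|\le\sqrt2$, and $\|n_+-n_-\|\le1$. Hence $D(y,x)\le h^2(K+\sqrt2+\frac12)$. □

**Theorem 3.3** *Assume Conditions 3.1 and 3.3. There is $A\in\mathcal G_L(C)$ with $Ax_0=0$ such that every gradient extension $B$ of $A$ satisfies*

$$\Lambda(B)\ge\frac L2\Big(1-\frac1p\Big).$$

*No gradient extension of $A$ is Lipschitz on any neighbourhood of $x_0$. Under Condition 3.1 alone, these conclusions hold with $p=2$ at some $x_0\in\partial C$.*

*Proof* **Claim 1.** One function $q$ contains the configuration of Lemma 3.3 at infinitely many scales.

Let $q_0=1$, and for $j\ge1$ put

$$K_j:=(j+1)!,\qquad q_j:=q_{j-1}\exp(-K_j),\qquad\ell_j:=q_j^{1/(p-1)}K_j^{-2},\qquad h_j:=q_j\ell_j .$$

Since $\ell_{j+1}\le\ell_j/4$, the intervals $T_j:=[\ell_j,\,2\ell_j-\ell_j\exp(-K_j)]$ are disjoint. On $T_j$ define

$$q(r):=\frac{h_j}{2\ell_j-r},$$

which increases from $q_j$ to $q_{j-1}$. Put $q=q_j$ between $T_{j+1}$ and $T_j$, $q=1$ to the right of $T_1$, and $q=0$ on $(-\infty,0]$. Then $q$ is continuous and nondecreasing, with values in $[0,1]$.

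Let $A$ be the restriction to $C$ of the operator (7), built on the $x_0,e,\nu$ of Condition 3.3. Then $Ax_0=0$.

**Claim 2.** The test points belong to $C$ for large $j$.

Take $\eta_j=h_j/K_j$ if $p<\infty$, and $\eta_j=0$ if $p=\infty$. Let $x_j,y_j$ be the points of Lemma 3.3 for $T_j$. Their first coordinates lie in $[0,3\ell_j]$, and their second coordinates equal $\eta_j$. For $p<\infty$,

$$\ell_j^{\,p}/\eta_j=K_j^{3-2p}\to0 .$$

In both cases Condition 3.3 gives the claim.

**Claim 3.** Every gradient extension $B$ satisfies $\Lambda(B)\ge\frac12(1-1/p)$.

Use Lemma 2.1(ii) with $w=2h_j\nu$, together with (14). For large $j$ we obtain

$$\int_0^{2h_j}\omega_B(s)\,ds\ge2h_j^2(K_j-1)-h_j^2(K_j+2)=h_j^2(K_j-4).\tag{15}$$

If $\Lambda(B)<\Lambda'<\infty$, the left side is eventually at most $2\Lambda'h_j^2\big(\log\frac1{2h_j}+\frac12\big)$.

Now $\log(1/q_j)=K_1+\dots+K_j\sim K_j$, and so $K_j/\log(1/h_j)\to1-1/p$. Therefore $\Lambda'\ge\frac12(1-1/p)$, which proves the claim.

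The proof of (15) uses the modulus of $B$ only on the segments $[y_j-2h_j\nu,y_j]$, and these tend to $x_0$. This gives the local assertion. The last assertion follows from Remark 3.1. □

For $\kappa\ge1$, let $M_C(\kappa)$ be the least $M$ such that every $L/\kappa$-strongly monotone $A\in\mathcal G_L(C)$ has an $ML$-Lipschitz gradient extension.

**Theorem 3.4** *Under Condition 3.1,*

$$M_C(\kappa)=\tfrac14\log\kappa+O(1)\qquad(\kappa\ge1),$$

*where the constant in $O(1)$ is absolute.*

*Proof* Put $m=1/\kappa$.

**Claim 1.** The upper bound holds.

The operator $A_0:=A-mI$ belongs to $\mathcal G_1(C)$. Denote its function $D$ by $D_0$. For $\ell=\|y-x\|>0$ and $\varepsilon^2=m\ell^2/2$, we have

$$D(y,x)=D_0(y,x)+\varepsilon^2,\qquad m\ell\le\sqrt{2m\,D(y,x)} .$$

Applying (10) to $A_0$ gives

$$\|Ay-Ax\|\le\Big(\sqrt{1+\tfrac12\log(2\kappa)}+\sqrt{2/\kappa}\Big)\sqrt{D(y,x)} .$$

By Lemma 2.2, $M_C(\kappa)\le\frac14\log\kappa+O(1)$.

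**Claim 2.** The lower bound holds.

We may assume $K:=\frac12\log\kappa\ge1$. Use Condition 3.3 with $p=2$. For $\ell>0$, put $h=\ell\exp(-K)$ and $\eta=h/K$. Let $q(r)=h/(\ell-r)$ on $[0,\ell-h]$, extended by constants.

The points $x,y$ of Lemma 3.3 have first coordinates in $[0,\ell]$ and second coordinate $\eta$. They therefore belong to $C$ when $\ell$ is small.

With $A$ from (7), the operator $A_\kappa:=(1-m)A+mI$ is $m$-strongly monotone and belongs to $\mathcal G_1(C)$. Denote its function $D$ by $D_\kappa$. Since $m\|y-x\|^2\le h^2$ and $y-x\perp\nu$, (14) gives

$$\|A_\kappa y-A_\kappa x\|\ge(1-m)h(K-1),\qquad D_\kappa(y,x)\le h^2(K+3).$$

By Lemma 2.2,

$$M_C(\kappa)\ge\frac{(1-m)^2(K-1)^2}{2(K+3)}=\frac K2-O(1).\qquad\square$$

## 4 Illustrations

The examples below are analytic. The first covers the unit ball used in [8, Example 1], and the third returns to the rule (2).

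**Example 1** For a bounded body $C$ in dimension at least two, put

$$\Lambda_C:=\sup_{A\in\mathcal G_1(C)}\ \inf_B\ \Lambda(B),$$

where $B$ ranges over the gradient extensions of $A$. Theorems 3.2 and 3.3 give $\frac14\le\Lambda_C\le\frac12$. They give the exact value in the following cases.

| Feasible set $C$ | $p$ | $\Lambda_C$ |
|---|---|---|
| Ball of a Hilbert space | $2$ | $1/4$ |
| Unit ball of the $\ell^p$ norm in $\mathbb R^m$, $m\ge2$, $2\le p<\infty$ | $p$ | $\frac12(1-1/p)$ |
| Bounded body whose boundary contains a segment | $\infty$ | $1/2$ |

In the first two rows, Condition 3.2 follows from the parallelogram law and from Clarkson's inequality, respectively. In the second row, Condition 3.3 holds at a coordinate vector. The other cases of Condition 3.3 are covered by Remark 3.1.

**Example 2** Boundedness cannot be dropped from Theorem 3.2. On $\Pi$ define

$$A(r,t):=(r+\xi,\ t-\log\xi),\qquad\xi:=\tfrac12\Big(\sqrt{r^2+4(t+1)}-r\Big).$$

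Differentiating $\xi(r+\xi)=t+1$ gives

$$A'=I-\frac{(\xi,-1)\otimes(\xi,-1)}{\xi^2+t+1}.$$

This symmetric matrix has eigenvalues $1$ and $t/(\xi^2+t+1)$, so $A\in\mathcal G_1(\Pi)$.

Take $y=(0,0)$ and $x=(1/R-R,0)$ with $R>1$. Then $Ax=(1/R,-\log R)$, and (6) gives $D(y,x)=\log R-\frac12(1-R^{-2})$. The potential $F$ of a gradient extension would satisfy

$$F(0,-2)\ge g(x)+\langle Ax,(0,-2)-x\rangle=g(y)-D(y,x)+2\log R\ge g(y)+\log R$$

for every $R>1$. This is impossible. Thus this real-analytic monotone $1$-Lipschitz gradient has no gradient extension at all.

**Example 3** For a monotone $L$-Lipschitz operator on $H$, the steps in (2) are at least $\min\{\lambda,\mu l/L\}$ [8, Lemma 3.1]. For any $A\in\mathcal G_L(C)$, this bound holds for the Kirszbraun extension of Sect. 2. It can fail for all gradient extensions at once, arbitrarily close to a solution.

**Proposition 4.1** *Assume Condition 3.1 and $\lambda+\mu<1$. Let $A\in\mathcal G_1(C)$ be the operator constructed in Theorem 3.3 with $p=2$, so that $x_0$ solves (1). There are points $v_j\to x_0$, $v_j\ne x_0$, with the following property. For every gradient extension $B$ and all large $j$, any $\tau\in(0,\lambda]$ that passes the test (2) for $B$ at $v_j$ satisfies*

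$$\tau\le\frac{16+o(1)}{(1-\lambda-\mu)\log(1/\|v_j-x_0\|)} .$$

*Proof* Fix a large $j$, and write $x,y,h,K$ for $x_j,y_j,h_j,K_j$. Since $q\le q_j$ on $[0,\ell_j]$, formulas (7) and (14) give

$$\|Ax\|\le3h,\qquad\|Ay\|\ge h(K-1).$$

Put $s=8h$, $\xi=Ay/\|Ay\|$ and $v=v_j:=y-s\xi$.

Convexity gives $F(y)\ge F(v)+s\langle Bv,\xi\rangle$ and $F(v)\ge g(x)+\langle Ax,v-x\rangle$. Hence, for $K\ge10$,

$$\langle Bv,\xi\rangle\le\frac{D(y,x)}s+\|Ax\|\le\frac{h(K+2)}8+3h\le\tfrac12\|Ay\| .$$

It follows that $G:=\|Bv-Ay\|$ satisfies $G\ge\|Bv\|$ and $G\ge\frac12h(K-1)$.

Let $z=P_C(v-\tau Bv)$. Since $y\in C$ and $P_C$ is nonexpansive, both $\|z-y\|$ and $\|z-v\|$ are at most $s+\tau G$. Thus $\|Bv-Bz\|\ge G-s-\tau G$. If $\tau$ passes the test, then

$$\tau(G-s-\tau G)\le\mu(s+\tau G).$$

This gives $\tau G(1-\lambda-\mu)\le s$, and so

$$\tau\le\frac{16}{(1-\lambda-\mu)(K-1)} .$$

Finally, $\ell_j/2\le\|v_j-x_0\|\le4\ell_j$ for large $j$, and $\log(1/\ell_j)\sim K_j$. □

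The proposition concerns the line search at the points $v_j$, for instance when they are used as starting points. It does not assert that a given run of the algorithms in [8] visits them.

## 5 Conclusions

For a gradient given on a convex body, the standing assumption of [8] can always be met by a monotone extension with the same Lipschitz constant. In dimension at least two, and for every body other than $H$, it cannot always be met by a gradient.

On bounded bodies the loss is exactly one logarithm in the modulus of continuity. The geometry of the body affects only the leading coefficient, which lies between $L/4$ and $L/2$. Under strong monotonicity the loss is the factor $\frac14\log\kappa+O(1)$, on bounded and unbounded bodies alike.

We have not treated feasible sets with empty interior. Nor have we determined $\Lambda_C$ for bodies whose orders of convexity and flatness differ.

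## References

1. Azagra, D., Le Gruyer, E., Mudarra, C.: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. **274**, 3003–3032 (2018)
2. Azagra, D., Mudarra, C.: An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. J. Math. Anal. Appl. **446**, 1167–1182 (2017)
3. Azagra, D., Mudarra, C.: Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. Proc. Lond. Math. Soc. **114**, 133–158 (2017)
4. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
5. De Bernardi, C.A., Veselý, L.: Extending quasiconvex functions from uniformly convex sets. arXiv:2603.05206 (2026)
6. de Klerk, E., Glineur, F., Taylor, A.: Worst-case convergence analysis of gradient and Newton methods through semidefinite programming performance estimation. arXiv:1709.05191 (2017)
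7. Drori, Y.: On the properties of convex functions over open sets. arXiv:1812.02419 (2018)
8. Gibali, A., Thong, D.V., Tuan, P.A.: Two simple projection-type methods for solving variational inequalities. Anal. Math. Phys. **9** (2019). https://doi.org/10.1007/s13324-019-00330-w
9. He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
10. Kirszbraun, M.D.: Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. **22**, 77–108 (1934)
11. Pérez-Aros, P., Vilches, E.: An enhanced Baillon–Haddad theorem for convex functions defined on convex sets. Appl. Math. Optim. **83**, 2241–2252 (2021)
12. Ryu, E.K., Taylor, A.B., Bergeling, C., Giselsson, P.: Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM J. Optim. **30**, 2251–2271 (2020)
13. Stechkin, S.B.: Approximation properties of sets in normed linear spaces. Rev. Math. Pures Appl. **8**, 5–18 (1963)
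14. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
15. Valentine, F.A.: A Lipschitz condition preserving extension for a vector function. Am. J. Math. **67**, 83–93 (1945)
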